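# The Price of Selfish Dispatch: Exact Welfare Limits for Task Abandonment at Capacity-Limited Workers

Claude

*Autonomous unpublished manuscript*

***Abstract*—The mapping algorithm of $Crowd^2$ assigns the tasks of competing platforms to capacity-limited workers within a factor 2 of the optimal welfare, provided that the platforms follow it. We determine how much of this guarantee can be kept when platforms choose workers selfishly and no incentive payments are used. The only instrument is a *local rule*: a memoryless, possibly randomized choice of which arriving tasks to abandon, based on their identities, demands and rewards at that worker. We prove that the best possible price of anarchy is exactly 4, and exactly $2+\sqrt2$ when all capacities are equal. If every task needs at most $1/k$ of each worker it can reach, the value is $3/2+\sqrt2$ for $k=2$ and $2+1/(k-1)$ for integers $k\ge3$. The lower bounds construct a bad pure equilibrium against every local rule, using restricted reach and widely varying demands and rewards. The matching rules run in polynomial time, and their guarantees extend to no-regret learners.**

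## I. Introduction

Crowdsourcing platforms often recruit from a shared pool of workers with limited computing capacity. Chen *et al.* [1] propose $Crowd^2$ for this setting. Platforms learn their rewards and are then mapped to workers by the 2-approximate multi-knapsack algorithm of [2]. The model regards platforms as selfish and lets overloaded workers abandon tasks. The factor 2, however, assumes that every platform obeys the mapping.

A natural improvement is to remove this assumption. Each platform would go wherever it earns most, and workers would steer the outcome through their choice of tasks to abandon. Finding the limit of this approach raises three difficulties.

First, a worker sees only the tasks that arrive. One tiny task may be worthless, or it may be the first of many that together would be the best use of the worker.

Second, accepting a task has effects elsewhere, since it keeps that platform away from other workers.

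Third, a lower bound must cover all rules, including those that randomize, favor particular identities or behave differently at different scales.

Existing works give centralized truthful mechanisms [3, 4], approximately stable matchings [5], and local policies or utilities for other games [6–9]. To our knowledge, the best equilibrium guarantee under knapsack admission has not been determined.

In this paper, we determine it for local rules. If every task needs at most $1/k$ of each worker it can reach, for an integer $k\ge1$, the optimal price of anarchy is

$$\Gamma_k=\min_{0<\lambda\le1}\left(\frac1\lambda+\frac{k}{k-\lambda}\right).\tag{1}$$

The function is convex, and its minimizer is $\lambda=\min\{1,k/(1+\sqrt k)\}$. We also solve the case of equal capacities. As Table I shows, the factor 2 cannot be kept for any $k$.

**TABLE I. Optimal price of anarchy of randomized local rules**

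| Instances | Exact value |
|---|---|
| General ($k=1$) | $4$ |
| Equal capacities ($k=1$) | $2+\sqrt2\approx3.414$ |
| $k=2$ | $3/2+\sqrt2\approx2.914$ |
| $k\ge3$ | $2+1/(k-1)$ |

## II. System Model

### A. Motivating Case Studies

**Maximizing the Accepted Reward.** Suppose each worker accepts an optimal knapsack. Take two workers of capacity 1. One platform has demand 1 and reward 1, and reaches only worker 1. Another $q$ platforms have demand $1/q$, reward $1/2$ at worker 1 and reward $1/q^2$ at worker 2. It is an equilibrium for all $q$ to use worker 2, because a lone deviator is abandoned. The welfare is $1+1/q$, while the optimum is at least $q/2$.

**Preferring Dense Tasks.** Suppose instead that workers accept tasks by decreasing reward per unit of demand. Then a task of demand $\eta^2$ and reward $\eta\ll1$ displaces a task of demand 1 and reward 1. Both natural rules therefore lose an unbounded factor.

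### B. System Settings and Models

**Platforms and Workers.** There are $N$ platforms and $M$ workers. Worker $m$ has capacity $C_m$. Platform $n$ has demand $c_n>0$ and reaches a set $\mathcal M_n$ of workers, as allowed in [1, Section IV]. It is inactive if $\mathcal M_n=\emptyset$.

A task of platform $n$ executed by $m\in\mathcal M_n$ earns expected reward $u_{n,m}>0$, and an abandoned task earns 0. The reward may be the profit of [1] or its logarithmic fair version. We write OPT for the largest total reward of an assignment that respects all capacities, where platforms may be left unserved.

An instance is *$k$-small* if $c_n\le C_m/k$ whenever $m\in\mathcal M_n$. All instances are assumed to be 1-small.

**Definition 1 (Local Rule).** A local rule maps the set $S$ of tasks arriving at a worker to a distribution over the subsets of $S$ that fit. It may depend on $N$, $M$, the worker's identity and capacity, and each arriving task's identity, demand and reward at that worker. We write $P_m(n\mid S)$ for the probability that $n$ is accepted. The rule is *monotone* if this probability never increases when other tasks join $S$.

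The accepted set is drawn after the tasks arrive. Demands and rewards cannot be misreported.

### C. Problem Formulation

Each active platform chooses $x_n\in\mathcal M_n$. Its payoff and the social welfare are

$$y_n(x)=u_{n,x_n}P_{x_n}\big(n\mid\{i:x_i=x_n\}\big),\qquad W(x)=\sum\nolimits_n y_n(x).$$

A *coarse correlated equilibrium* is a distribution over $x$ with $\mathbb E\,y_n(x)\ge\mathbb E\,y_n(m,x_{-n})$ for all $n$ and $m\in\mathcal M_n$. Pure and mixed Nash equilibria are special cases. The *price of anarchy* of a rule on a class of instances is the supremum of $\mathrm{OPT}/\mathbb E\,W(x)$ over the instances and their coarse correlated equilibria. We seek the rule that minimizes it.

## III. Decentralized Rule Design

### A. Problem Transformation via Prices

Fix a worker, scale its capacity to 1, and omit its index. The *density* of task $n$ is $d_n=u_n/c_n$. We write $c(X)$ and $u(X)$ for the total demand and reward of a set $X$.

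We use a weighted form of the smoothness argument [10, 11]. The price $\theta$ below appears only in the analysis and is never charged.

**Proposition 1.** *Let $\alpha_n\in[0,\Gamma]$ depend only on the platform. Suppose each worker has a nondecreasing set function $\theta\ge0$ such that, for every arrival set $S$,*

$$\alpha_nP(n\mid S)\ge1-\theta(S-n)/d_n\quad\text{for all }n\in S,\tag{2}$$

$$\sum\nolimits_{n\in S}(\Gamma-\alpha_n)\,u_nP(n\mid S)\ge\theta(S).\tag{3}$$

*Let $x^*$ be an optimal assignment, with $x^*_n\in\mathcal M_n$ arbitrary for unserved platforms. Then every profile $x$ satisfies*

$$\Gamma\,W(x)\ge\mathrm{OPT}-\sum\nolimits_n\alpha_n\big[y_n(x_n^*,x_{-n})-y_n(x)\big].\tag{4}$$

*In particular, the price of anarchy is at most $\Gamma$.*

*Proof.* See Appendix A, by summing over workers. □

### B. Abandonment for $k$-Small Instances

Sort $S$ by decreasing density, breaking ties by identity. Let $A$ be the longest prefix that fits. If $A\ne S$, let $j$ be the next task and $B=A\cup\{j\}$. For a set $X$ of tasks, define

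$$\varphi(X)=\max_{d>0}\ d\cdot\min\big\{1,\ c(\{n\in X:d_n\ge d\})\big\},$$

the best revenue obtainable from one price per unit of capacity.

**Algorithm 1: Abandonment for $k$-Small Instances**

1. If $A=S$ or $k\ge3$, accept $A$.
2. Otherwise, if $k=1$, accept $A$ or $\{j\}$, each with probability $1/2$.
3. Otherwise $k=2$. Put $a=\varphi(A)/d_j$ and $\lambda=2\sqrt2-2$. If $a\ge1$, accept $A$.
4. If $a<1$, let $A'$ be the longest prefix of $A$ that fits together with $j$, and let $h$ be the next task of $A$. Accept $A$, $A'\cup\{j\}$ or $\{h,j\}$ with probabilities $\lambda a$, $\lambda(1-a)$ and $1-\lambda$.

Steps 1 and 2 are classical knapsack roundings. Steps 3 and 4 are designed to meet the lower bound at $k=2$.

### C. Abandonment for Equal Capacities

When capacities are equal, a task has the same relative size at every worker, so $\alpha_n$ may depend on that size. Put $\nu=\sqrt2-1$ and

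$$\beta(c)=\begin{cases}1/(1-c),&c\le1/2,\\ \big(1+c(1-c)\big)/(1-\nu),&c>1/2.\end{cases}$$

A task $n\in B$ is *rich* if $\beta(c_n)u_n\ge d_j$.

**Arc Sampling.** We use a standard random shift. For $w<c(X)$, lay the tasks of $X$ consecutively on a circle of circumference $c(X)$. Let $\mathrm{Arc}(X,w)$ consist of the tasks lying entirely in a uniformly random arc of length $w$. This set has demand at most $w$ and contains $n$ with probability $(w-c_n)^+/c(X)$.

**Algorithm 2: Abandonment for Equal Capacities**

1. If $A=S$ or $\varphi(A)\ge d_j$, accept $A$.
2. Otherwise, if no task is rich, accept $\mathrm{Arc}(B,1)$.
3. Otherwise, let $h$ be a rich task of largest reward. Among the pairs $(\{h\},B-h)$, $(A,\{j\})$ and $(A,\{h,j\})$, look for $(X,Y)$ such that $h\in X$, both sets fit, and $Y$ contains a rich task.
4. If there is no such pair, put $X=\{h\}\cup\mathrm{Arc}(B-h,1-c_h)$ and $Y=B-h$.
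5. Accept $X$ with probability $1-\nu$ and $Y$ with probability $\nu$.

Both algorithms stop once a set is accepted.

## IV. Performance Analysis

Lemmas 1 and 2 give the lower bounds, and Lemmas 3 and 4 analyze the rules. The main result is **Theorem 1**.

**Lemma 1 (Limit of Every Local Rule).** *Fix an integer $k\ge1$ and $\gamma<\Gamma_k$. For all sufficiently large $N,M$ and every local rule, some $k$-small instance has a strict pure Nash equilibrium $x$ with $\mathrm{OPT}\ge\gamma W(x)$. For deterministic rules, this holds for every $\gamma<2+1/(k-1)$, and for every $\gamma$ when $k=1$. For monotone rules, $x$ consists of strictly dominant strategies.*

*Proof.* See Appendix B, by comparing the rule at consecutive scales. □

**Lemma 2 (Limit under Equal Capacities).** *Fix $\gamma<2+\sqrt2$. For all sufficiently large $N,M$ and every local rule, some instance with unit capacities has a pure Nash equilibrium $x$ with $\mathrm{OPT}\ge\gamma W(x)$.*

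*Proof.* See Appendix C, by a dichotomy on light tasks. □

**Lemma 3 (Guarantee of Alg. 1).** *On $k$-small instances, Alg. 1 satisfies the hypotheses of Proposition 1 with $\Gamma=\Gamma_k$. For $k\ge2$, always accepting $A$ satisfies them with $\Gamma=2+1/(k-1)$.*

*Proof.* See Appendix D. □

**Lemma 4 (Guarantee of Alg. 2).** *Under equal capacities, Alg. 2 accepts only sets that fit, and it satisfies the hypotheses of Proposition 1 with $\Gamma=2+\sqrt2$.*

*Proof.* See Appendix E. □

**Theorem 1 (Exact Price of Anarchy).** *The smallest price of anarchy of a local rule is $\Gamma_k$ on $k$-small instances and $2+\sqrt2$ on instances with equal capacities. Among deterministic local rules on $k$-small instances, it is infinite for $k=1$ and $2+1/(k-1)$ for $k\ge2$.*

*Proof.* Combine Lemmas 1–4 with Proposition 1. □

**Theorem 2 (Welfare under Learning and Flexibility).** *Let workers run Alg. 1 on a $k$-small instance or Alg. 2 under equal capacities, and let $\Gamma$ be the corresponding constant. Let platforms join and leave according to any fixed schedule. Write $\mathrm{OPT}_t$ and $x_t^*$ for the optimum and an optimal assignment in slot $t$. If platform $n$ has expected regret at most $R_n\ge0$ against the choices $x^*_{n,t}$ over its active slots, then*

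$$\mathbb E\sum\nolimits_{t=1}^TW(x_t)\ge\frac1\Gamma\sum\nolimits_{t=1}^T\mathrm{OPT}_t-\sum\nolimits_nR_n .$$

*Proof.* Sum (4) over the slots, take expectations, and use $\alpha_n\le\Gamma$. □

**Remarks.** If the population changes $J$ times, $x_t^*$ can be chosen to change at most $J$ times. For rewards in $[0,1]$, bandit algorithms tuned to $J$ and $T$ then give $R_n=O(\sqrt{(J+1)MT\log(MT)})$ [12, 13]. Theorem 2 thus needs no mapping phase.

The lower bounds concern the rules of Definition 1. They do not cover mechanisms with payments, messages or memory across slots. They also let the ratios between demands and between rewards grow as $\gamma$ approaches its limit.

## V. Running Instance and Result Analysis

**A Tight Instance.** Take $Q$ workers of capacity 1. Each receives a tiny task of demand $\eta^2$ and reward $\eta$, and two tasks of demand 1 and reward 1. A further worker of capacity $Q$ receives one task of demand $Q$ and reward 1. At each small worker, the first unit task in the tie-breaking order also reaches the large worker, with reward 1.

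Under Alg. 1 with $k=1$, that task earns $1/2$ in either place, so staying is an equilibrium. The welfare is $Q(1+\eta)/2+1$, whereas $\mathrm{OPT}\ge2Q$. The ratio tends to 4 as $Q\to\infty$ and $\eta\to0$.

**Meaning of the Formula.** In (1), $\lambda$ is the probability that a crowded worker accepts one tiny dense task. A small $\lambda$ deters many such tasks that would be valuable together, which costs $1/\lambda$. A large $\lambda$ lets a worthless one displace one of $k$ large tasks, which costs $k/(k-\lambda)$. The losses add because the same task can be large at one worker and tiny at another. Among $k$-small classes, randomization helps exactly when $k\le2$.

## VI. Related Work

We group the closest studies into three categories.

### A. Assignment without Payments

Dughmi and Ghosh [3] gave a centralized mechanism for size-invariant generalized assignment that is truthful in expectation and 4-approximate. Their lower bounds are 2 for deterministic mechanisms and about 1.09 for randomized ones. Chen *et al.* [4] obtained truthful assignments through stable matching. Kawase and Iwasaki [5] studied approximately stable matchings under budget constraints.

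Our upper bounds for $k=1$ and $k\ge3$ use the same ideas of density priority and knapsack rounding. The solution concepts differ, so our lower bounds make no claim about centralized truthful mechanisms.

### B. Design of Local Rules

Coordination mechanisms originate with Christodoulou *et al.* [6], and Definition 1 follows the strongly local policies of Azar *et al.* [7]. Gairing [8] and Paccagnan *et al.* [9] optimized the price of anarchy by designing utilities. Fleischer *et al.* [14] studied a caching game in which the bins are the players.

Here the tasks are the players, and a worker can reward one only by spending capacity on it. Our contributions are the lower bounds against all such rules, and the rules attaining $3/2+\sqrt2$ and $2+\sqrt2$.

### C. Multi-agent Bandits

Wang *et al.* [15] studied cooperative players on shareable arms. Arroues-Paykin *et al.* [16] analyzed the price of anarchy in asynchronous multi-player bandits. Lykouris *et al.* [17] extended smoothness guarantees to changing populations, and Theorem 2 follows their approach.

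These works take the treatment of congestion as given, whereas we optimize it.

## VII. Conclusion

When platforms are selfish and workers use local rules, the factor 2 of the $Crowd^2$ mapping must be replaced by exactly 4. The limit falls to $2+\sqrt2$ for equal capacities and to $\Gamma_k$ for $k$-small tasks. The best guarantee for rules with memory or messages remains open.

## Appendix

### A. Proof of Proposition 1

Fix a worker with arrivals $S$ under $x$, and let $O$ be the set it serves in the optimum. For $n\in O$, apply (2) to $S\cup\{n\}$:

$$u_n\big(1-\alpha_nP(n\mid S\cup\{n\})\big)\le c_n\theta(S-n)\le c_n\theta(S).$$

Since $c(O)\le1$, summing and using (3) gives

$$u(O)-\sum\nolimits_{n\in O}\alpha_ny_n(x_n^*,x_{-n})\le\sum\nolimits_{n\in S}(\Gamma-\alpha_n)y_n(x).$$

Sum over the workers. The deviation payoffs of unserved platforms are nonnegative, so (4) follows. In a coarse correlated equilibrium, every bracket in (4) has nonpositive expectation. □

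### B. Proof of Lemma 1

Fix an integer $K>k$, put $Q=K^3$, and let $N,M\ge3K^5$.

**Tests.** A *level-$s$ crowd* is a worker of capacity $kK^{4s}$ together with $K$ *residents*, each of demand $K^{4s}$ and reward $K^{2s}$. A *level-$s$ test* adds one *visitor* of demand $K^{4(s-1)}$ and reward $gK^{2(s-1)}$, where

$$g\in\{1,2,\dots,K^3\}/K^2.$$

A test is specified by $g$ and the identities involved. Its *score* is the probability that the visitor is accepted when exactly these $K+1$ tasks arrive.

For $s=K+1,K,\dots,1$ in this order, choose $Q$ level-$s$ tests one at a time. Each time, take a test of maximum score among those using only identities not used before. Let $\lambda_s$ be the score of the last test chosen at level $s$. Then:

(i) every chosen level-$s$ test has score at least $\lambda_s$;

(ii) every level-$s$ test on identities still unused after stage $s$ has score at most $\lambda_s$.

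All scores lie in $[0,1]$, so some $s\le K$ has $\lambda_{s+1}\le\lambda_s+1/K$. Fix this $s$, and put $\lambda=\lambda_s$ and $\lambda'=\lambda+2/K$.

**Instance.** Take the $Q$ chosen level-$s$ tests and one level-$(s+1)$ crowd on identities never used. Call the worker of this crowd the *upper worker*. All other platforms are inactive. Each active platform reaches its own worker, and $x$ sends it there.

For a level-$s$ resident $i$, let $p_i$ be its acceptance probability under $x$, and put

$$g_i=\lfloor K^2p_i/\lambda'\rfloor/K^2\le K/2.$$

If $g_i>0$, let $i$ also reach the upper worker, with reward $g_iK^{2s}$. By locality, this does not change $p_i$. The instance is $k$-small.

**Equilibrium.** If $i$ deviates, it becomes the visitor in a level-$(s+1)$ test whose identities were unused after stage $s+1$. By (ii), it earns at most

$$\lambda_{s+1}g_iK^{2s}<\lambda'g_iK^{2s}\le p_iK^{2s}.$$

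No other platform has an alternative, so $x$ is a strict equilibrium. Under a monotone rule, deviations by others cannot lower the payoff of staying or raise that of moving. Staying is then strictly dominant.

**Welfare.** Let $b$ be the average over the $Q$ tests of $\sum_ip_i$. Whenever a visitor is accepted, at most $k-1$ residents are accepted with it. By (i), $b\le k-\lambda$.

Measure rewards in units of $QK^{2s}$. The visitors contribute at most $1/K$ and the upper worker at most $k/K$. Thus $W(x)\le b+(k+1)/K$.

For comparison, let each level-$s$ worker serve its $k$ residents of smallest $p_i$. Let the upper worker serve all remaining level-$s$ residents with $g_i>0$. They fit, because their demand is at most $QK\cdot K^{4s}=K^{4(s+1)}$. They account for at least a $1-k/K$ fraction of $\sum_ip_i/\lambda'$, less a rounding loss of at most $1/K$ per test. Therefore

$$\frac{\mathrm{OPT}}{W(x)}\ge f_K(b,\lambda):=\frac{k-1/K+(1-k/K)\,b/(\lambda+2/K)}{b+(k+1)/K}.$$

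**Limit.** Take any sequence $(b_K,\lambda_K)$ in the compact set $\{0\le\lambda\le1,\ 0\le b\le k-\lambda\}$, and pass to a subsequence converging to $(b,\lambda)$. If $b=0$ or $\lambda=0$, then $f_K\to\infty$. Otherwise,

$$f_K\to\frac kb+\frac1\lambda\ge\frac k{k-\lambda}+\frac1\lambda\ge\Gamma_k.$$

Hence $f_K\ge\gamma$ on the whole set once $K$ is large, independently of the rule.

For deterministic rules, $\lambda\in\{0,1\}$. A finite limit then requires $\lambda=1$ and $0<b\le k-1$, and it is at least $1+k/(k-1)$. For $k=1$, no finite limit is possible. □

### C. Proof of Lemma 2

Note that $1+1/\nu=2/(1-\nu)=2+\sqrt2$. Fix a large integer $K$, let $N,M\ge3K^5$, and give every worker capacity 1.

Send $K^5$ *light* platforms, each of demand $K^{-4}$ and reward $K^{-2}$, to one *home* worker. Let $p_i$ be their acceptance probabilities, and put $w_i=K^{-2}p_i/\nu<3K^{-2}$. Split these platforms into $K$ groups of size $K^4$.

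A *gate* is another worker together with between 1 and $K$ *heavy* platforms, each with demand 1 and a reward in $(0,1]$. The gate *admits* a light platform $i$ with $p_i>0$ if $i$, arriving with reward $w_i$ alongside exactly these heavy platforms, is accepted with probability greater than $\nu$.

Process the groups in turn. For each, look for a gate on unused identities that admits at most $K$ of its members.

**Case 1: every group gets a gate.** Use the home worker, all light platforms and these $K$ gates. Heavy platforms reach only their gates. Each light platform reaches home. It also reaches its group's gate, with reward $w_i$, if $p_i>0$ and that gate does not admit it.

Staying home is an equilibrium, since a deviation earns at most $\nu w_i=K^{-2}p_i$. With $b=K^{-4}\sum_ip_i\le1$, we have $W\le K^2b+K$.

Alternatively, serve at home the group with the least total $p_i$, and serve the other groups at their gates. At most $K^2$ admitted platforms are left out, and their total reward is at most 3. Hence

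$$\mathrm{OPT}\ge K^2+(1-1/K)K^2b/\nu-3.$$

The infimum over $b\in[0,1]$ of the resulting ratio tends to $1+1/\nu$.

**Case 2: some group $G$ gets no gate.** Every gate on the remaining identities admits at least $K+1$ members of $G$. Take such a gate with $K$ heavy platforms of reward 1, and add one light platform that it admits. Let $q_h$ be the acceptance probability of heavy platform $h$ there. A heavy task fits only alone, so $b=\sum_hq_h\le1-\nu$.

For each $h$ with $q_h>0$, take a fresh worker that $h$ reaches with reward $q_h/(1-\nu)\le1$. This worker and $h$ form a gate. Place at the worker a member of $G$ that this gate admits. At most $K+1$ light platforms are needed in all, so they can be chosen distinct. Each reaches only its own worker, with reward $w_i$. All other platforms are inactive.

If $h$ moves to its fresh worker, it is accepted with probability at most $1-\nu$ and earns at most $q_h$. Staying at the first gate is therefore an equilibrium, with $W\le b+3(K+1)/K^2$.

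Serving the heavy platform of least $q_h$ at the first gate, and the others at their fresh workers, gives

$$\mathrm{OPT}\ge1+(1-1/K)\,b/(1-\nu).$$

The infimum over $b\in[0,1-\nu]$ of the resulting ratio tends to $2/(1-\nu)$. □

### D. Proof of Lemma 3

Let $\theta_z(S)$ be the largest $d$ with $c(\{n\in S:d_n\ge d\})>z$, or 0 if there is none. This function is nondecreasing in $S$.

**Case $k=1$.** Take $\alpha_n=2$, $\Gamma=4$ and $\theta=\theta_1$. If $S$ fits, then $\theta(S)=0$ and both conditions hold.

Otherwise, each task of $B$ is accepted with probability $1/2$, and each $n\notin B$ has $\theta(S-n)\ge d_j\ge d_n$. This proves (2). The left side of (3) is $u(B)\ge d_j=\theta(S)$.

**Always accepting $A$, for $k\ge2$.** Take $\alpha_n=1$, $z=1-1/k$, $\Gamma=1+1/z$ and $\theta=\theta_z$. If $n\notin A$, then $c(A)>1-c_j\ge z$, so $\theta(S-n)\ge d_n$. This proves (2).

If $\theta(S)>0$, the tasks of density at least $\theta(S)$ form a prefix of demand greater than $z$. Either $A$ contains this prefix, or $A$ lies inside it and $c(A)>z$. In both cases $u(A)\ge z\theta(S)$, which is (3). This also covers Alg. 1 for $k\ge3$.

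**Facts about $\varphi$.** The function $\varphi$ is nondecreasing, and $u_n\le\varphi(X)\le u(X)$ for $n\in X$. If $A\ne S$, then $\varphi(S)=\max\{\varphi(A),d_j\}$.

Suppose $A=S$ or $\varphi(A)\ge d_j$. Then accepting $A$ satisfies (2) and (3) with $\theta=\varphi$, provided that $1\le\alpha_n\le\Gamma-1$. Indeed, each $n\notin A$ has $\varphi(S-n)\ge\varphi(A)\ge d_n$, and $u(A)\ge\varphi(A)=\varphi(S)$.

In the remaining case, scale rewards so that $d_j=1$. Then $\varphi(S)=1$, and (2) holds for every $n\notin B$ because $\varphi(S-n)\ge1\ge d_n$. For $n\in B$,

$$c_n\le u_n\le1,\qquad\varphi(S-n)\ge\min\{1,c(B)-c_n\}\ge1-c_n.\tag{5}$$

**Case $k=2$.** Take $\theta=\varphi$ and $\alpha_n=1/\lambda$, so that $\Gamma_2-\alpha_n=2/(2-\lambda)$. By the facts above, only step 4 remains. Its three sets fit, since all demands are at most $1/2$.

Tasks of $A'$ are accepted with probability at least $\lambda$. Task $j$ is accepted with probability at least $\lambda(1-a)$, and $\varphi(S-j)\ge a$. So (2) holds for these tasks.

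A task $n\in A\setminus A'$ is accepted with probability at least $\lambda a$. Since $c(A'\cup\{h\})>1-c_j\ge1/2$, we have $a\ge d_h/2\ge d_n/2$. Thus

$$(1-a)d_n\le2a(1-a)\le1/2\le\varphi(S-n),$$

which gives (2).

For (3), we need expected reward at least $1-\lambda/2$. Put $t=a-1/2$ and $v=1/2-c_h$. Since $a\ge c(A)>1-c_j$, we have $t,v\in[0,1/2]$ and $c_j\ge1/2-t$. The three sets have rewards at least $a$, $1/2+v$ and $1-t-v$. The expected reward minus $1-\lambda/2$ is therefore at least

$$\lambda\big[at+(1/2-t)v\big]-(1-\lambda)(t+v)\ge\big(\lambda/4-(1-\lambda)\big)(t+v)\ge0.$$

Here we used $a\ge1/2$, $tv\le(t+v)/4$ and $\lambda>4/5$. □

### E. Proof of Lemma 4

Take $\Gamma=2+\sqrt2$, $\theta=\varphi$ and $\alpha_n=\alpha(c_n)$, where $\alpha(c)=\Gamma-\beta(c)$. We have $1\le\beta<2.14$, so $1.27<\alpha\le\Gamma-1$.

By the facts in Appendix D, step 1 is correct. Otherwise we may assume $d_j=\varphi(S)=1$ and use (5). It remains to prove

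$$\alpha(c_n)P(n\mid S)\ge D_n:=1-c_n\varphi(S-n)/u_n\quad(n\in B),\tag{6}$$

$$\sum\nolimits_{n\in B}\beta(c_n)u_nP(n\mid S)\ge1.\tag{7}$$

Write $\ell=c(B)$. Since $c\beta(c)\ge1$ for $c\ge1/2$, a task that is not rich has $c_n<1/2$ and $u_n<1-c_n$. By (5), such a task satisfies

$$D_n\le1-\frac{c_n}{1-c_n}\min\{1,\ell-c_n\}\le1-c_n.\tag{8}$$

**No rich task.** Here $\ell<3/2$ and $P(n\mid S)=(1-c_n)/\ell$. The left side of (7) is at least $\sum_nc_n/\ell=1$.

If $\alpha(c_n)\ge\ell$, then (8) gives (6). Otherwise $\sqrt2\le\alpha(c_n)<\ell<3/2$. Both $c_n/(1-c_n)=\Gamma-1-\alpha(c_n)$ and $\ell-c_n$ then exceed $\sqrt2-1/2>0.9$. So $D_n<0.19$, while $\alpha(c_n)P(n\mid S)\ge\sqrt2/3$.

**Feasibility of step 4.** We claim that if step 3 finds no pair, then $B-h$ fits and contains no rich task.

If $h=j$, then $B-h=A$ fits. If $h\in A$, failure of the second pair shows that $j$ is not rich, so $c_j<1/2$. Failure of the third pair gives $c_h>1-c_j>c_j$, so $B-h$ again fits. In both cases, failure of the first pair shows that $B-h$ contains no rich task.

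**Proof of (6) when a rich task exists.** Task $h$ is accepted with probability at least $1-\nu$, and every other task of $B$ with probability at least $\nu$.

By (5), $D_h\le1-c_h(1-c_h)$. Every other task has $D_n\le1-c_n$. This follows from (8) if $n$ is not rich, and from $\varphi(S-n)\ge u_h\ge u_n$ if it is. So it suffices to check

$$(1-\nu)\alpha(c)\ge1-c(1-c),\qquad\nu\alpha(c)\ge1-c.$$

Since $(1-\nu)\Gamma=2$, the first inequality is an equality for $c>1/2$. For $c\le1/2$, it is equivalent to $1-2c^2+c^3\ge1-\nu$, whose left side is at least $5/8>1-\nu$.

For the second, if $c\le1/2$ then $\nu\alpha(c)=1-\nu c/(1-c)\ge1-c$. If $c>1/2$, then $\nu\alpha(c)>1.27\nu>1/2$.

**Proof of (7) when a rich task exists.** If step 3 finds a pair, each outcome contains a rich task, and (7) follows.

In step 4, put $c=c_h$ and $s=c(B-h)>1-c$. The tasks of $B-h$ contribute at least

$$\sum_{n\in B-h}\frac{c_n}{s}\,F(c_n),\qquad\text{where }F(z)=\frac{\nu(1-c)+(1-\nu)(1-c-z)^+}{1-z}.$$

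The function $F$ is monotone on $[0,1-c]$ and nondecreasing afterwards. The weights $c_n/s$ sum to 1, so this contribution is at least

$$\min\{F(0),F(1-c)\}=\min\{1-c,\ \nu(1-c)/c\}.$$

If $c\le1/2$, this is at least $\nu$, and the rich task $h$ contributes at least $1-\nu$.

If $c>1/2$, the minimum is $\nu(1-c)/c$. This is at least $(1-c)(1-c^2)$, because $c(1-c^2)\le2/(3\sqrt3)<\nu$. Task $h$ contributes at least $(1-\nu)\beta(c)c=1-(1-c)(1-c^2)$. In both cases the total is at least 1. □
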